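# Sprout: Near-Linear-Time Approximation of Random Walk Kernels on Attributed Graphs with a Convergence Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The random walk kernel of two attributed graphs of size $m$ is defined on their direct product, which has size of order $m^2$. We show that it can be approximated in about the square root of that time. Let the graphs be undirected, with equal starting and ending weights, and let attributes be compared by arbitrary nonnegative positive semidefinite kernels, given as black boxes. Suppose that the decay factor is at most $1-\gamma$ times the convergence threshold for the kernel of either graph with itself. Our randomized algorithm *Sprout* computes the normalized kernel to within $\pm\varepsilon$ in time $O(m\log m+m/(\gamma\varepsilon)^2)$. It computes the unnormalized kernel to relative error $\varepsilon$ if only edges have attributes, if the attributes are explicit discrete labels, or if the two graphs coincide. In the last case we prove that $\Theta(\min\{m/(\gamma\varepsilon)^2,m^2\})$ attribute comparisons are necessary and sufficient, for $\gamma\le1/2$ and $\varepsilon\le1/200$. For fixed $\gamma$ and $\varepsilon$, *Sprout* also tracks the kernel in near-linear total time under oblivious edge insertions, under oblivious edge deletions, and under randomly ordered changes to distinct edges and attributes. For unrestricted updates we prove that this is impossible in the black-box model.

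## 1 Introduction

Graphs that arise in applications usually carry data on their nodes and edges. A protein graph records lengths and chemical properties [6], and a collaboration network records the interests of each author. The random walk kernel [10, 14, 21] compares two such graphs by summing over all pairs of walks, with each pair weighted by the similarity of the attributes along it. Any kernel on attributes can serve as that similarity.

This generality is costly. The kernel is the value of a linear system on the direct product of the graphs. For a general attribute kernel, one iteration of a standard solver compares every edge of one graph with every edge of the other. This takes quadratic time, which is order $n^4$ on dense graphs with $n$ nodes [15, 21]. Faster methods assume adjacency matrices of low numerical rank [13], or sparse graphs with discrete labels [7, 12]. Li, Tong, Xiao and Fan [16] introduced the problem of tracking the kernel over time, and their *Cheetah* algorithms maintain low-rank factors for this purpose. They ended by asking for methods that can follow changing attributes.

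Two obstacles stand in the way of a general fast method. The first is that labels enlarge the range of the decay factor $c$. Compare a star that has $h$ distinctly labelled leaves with itself. The series converges for $c<1/\sqrt h$, whereas without labels it converges only for $c<1/h$. The larger range matters, because with a small $c$ the kernel hardly sees long walks [20]. Yet two independent random walks agree on $k$ successive leaves with probability only $h^{-k}$, so direct sampling has exponential variance. The second obstacle is that a black-box attribute kernel does not reveal where the important edges of the product are. Listing the neighbors of a single pair of nodes may already take quadratic time.

*Sprout* overcomes both with a branching process on the product graph. A particle at a pair of nodes probes pairs of outgoing edges at random. Each probing rate is the *square root* of a transition probability, and these probabilities are computed for each graph separately. With this choice, the running time and the variance are both controlled by the Euclidean norm of the solution of the linear system.

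Our contributions are as follows. Throughout, attribute kernels are nonnegative and positive semidefinite, and $m$ is the total size of the two graphs.

1. **Algorithms.** Take undirected graphs with equal starting and ending weights, whose self-kernels converge with margin $\gamma$. We approximate the normalized kernel to within $\pm\varepsilon$ in time $O(m\log m+m/(\gamma\varepsilon)^2)$ (Theorem 3.1 and Corollary 3.1). Nothing is assumed about rank, degrees or the dimension of the attributes. For discrete labels we obtain relative error, and only the kernel being computed needs a margin (Theorem 3.2). Directed graphs are covered when the margin holds for the numerical radius (Theorem 4.1).

2. **Tracking.** If the hypotheses on undirected graphs hold at all times, we process $T$ updates in total time $\tilde O((m+T)/(\gamma^4\varepsilon^2))$. The updates may be edge insertions in any fixed order, edge deletions in any fixed order, or changes to distinct edges and attributes in random order (Theorem 5.1). This answers the question of [16] for randomly ordered changes.

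3. **Lower bounds.** For relative error, our number of attribute comparisons is optimal in $m$, $\gamma$ and $\varepsilon$ simultaneously, for $\gamma\le1/2$ and $\varepsilon\le1/200$, until it reaches $m^2$ (Theorem 6.1). Unrestricted tracking needs $\Omega(\sqrt m)$ amortized comparisons per update (Theorem 6.2). Both bounds are unconditional in the black-box model.

Section 2 defines the problems. Sections 3 and 4 treat undirected and directed graphs, and Section 5 treats evolving graphs. Section 6 proves the lower bounds. We discuss related work in Section 7 and conclude in Section 8.

## 2 Problem Definition

Table 1 collects the notation. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\rho$ for the spectral radius.

**Table 1: Symbols**

| Symbol | Definition |
|---|---|
| $n_i$, $m_i$ | number of nodes of $G_i$; number of nodes plus arcs |
| $m$, $M$ | $m_1+m_2$ and $\sqrt{m_1m_2}$ |
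| $d_u$ | number of arcs leaving $u$ |
| $\kappa_V,\kappa_E$ | kernels on node and edge attributes |
| $A_i$, $\lambda_i$ | self-similarities of the arcs of $G_i$; $\lambda_i=\lVert A_i\rVert$ |
| $W$, $W_{ii}$ | product matrices of $(G_1,G_2)$ and of $(G_i,G_i)$ |
| $K$, $K_{ii}$ | kernels of $(G_1,G_2)$ and of $(G_i,G_i)$ |
| $c$, $\gamma$, $\varepsilon$ | decay factor; margin in $(0,1)$; accuracy in $(0,1/2]$ |

Graphs have no parallel arcs, and an undirected edge is a pair of opposite arcs with the same attribute. The kernels $\kappa_V$ and $\kappa_E$ are nonnegative and positive semidefinite, and $\kappa_V(u,u)=1$. Dirac, Gaussian and Laplace kernels are examples. The edge kernel need not be normalized, so it can absorb edge weights.

For pairs of nodes $z=(u,v)$ and $z'=(u',v')$, put $s(z)=\sqrt{\kappa_V(u,v)}$ and
$$W(z,z')=s(z)\,\kappa_E(uu',vv')\,s(z').$$
This entry is zero if either arc is absent. Let $A_i(u,u')=\kappa_E(uu',uu')$ on the arcs of $G_i$, and zero elsewhere. For a normalized edge kernel, $A_i$ is the adjacency matrix. Positive semidefiniteness gives $s\le1$ and
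$$W(z,z')^2\le A_1(u,u')\,A_2(v,v').\tag{2.1}$$
We may therefore ignore arcs with $A_i(u,u')=0$.

Each graph has nonzero vectors $p_i,q_i\ge0$ of starting and ending weights. Put $\mathbf p(z)=p_1(u)p_2(v)s(z)$ and $\mathbf q(z)=q_1(u)q_2(v)s(z)$. When $c\rho(W)<1$, the random walk kernel is
$$K=\sum_{k\ge0}c^k\,\mathbf p^\top W^k\mathbf q=\mathbf p^\top(I-cW)^{-1}\mathbf q .$$
Thus a pair of walks receives one factor $\kappa_V$ for each pair of nodes and one factor $\kappa_E$ for each pair of arcs. The *normalized kernel* is $K/\sqrt{K_{11}K_{22}}$.

We use the forward and backward solutions
$$x=(I-cW^\top)^{-1}\mathbf p,\qquad y=(I-cW)^{-1}\mathbf q ,$$
which are nonnegative and satisfy $K=x^\top\mathbf q=\mathbf p^\top y$. Finally, let
$$\Pi=\|p_1\|^2\|p_2\|^2,\qquad K_0=\Pi/\sqrt{n_1n_2},\qquad \bar K=\max\{K,K_0\}.$$

**Problem 1. Attributed Kernel Estimation**

**Given:** *two attributed graphs with $p_i=q_i$, and parameters $c,\gamma,\varepsilon$ with $c\rho(W)\le1-\gamma$.*

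**Find:** *a number $\hat K$ with $|\hat K-K|\le\varepsilon\bar K$.*

Lemma 3.4 shows that this accuracy suffices for the normalized kernel, and that it is relative accuracy in important cases. Proposition 6.1 shows that a subquadratic algorithm cannot in general drop the floor $K_0$.

**Problem 2. Attributed Kernel Tracking**

**Given:** *an instance of Problem 1 and an online sequence of updates. Each update inserts an edge, deletes an edge, or replaces the attribute of a node or an edge.*

**Track:** *a solution of Problem 1 after every update.*

We work in the real RAM model. An arithmetic operation, root, exponential, logarithm, uniform random number, or evaluation of $\kappa_V$ or $\kappa_E$ costs one unit. Except in Theorem 3.2, attributes are accessed only through such evaluations. A Poisson variable with mean $\mu$, written $\mathrm{Poi}(\mu)$, can be drawn in expected time $O(1+\mu)$.

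## 3 *Sprout-U* for Undirected Graphs

We first describe the algorithm, and then analyze its accuracy and its cost. The three lemmas on the subroutines also apply to directed graphs and to $p_i\ne q_i$.

### 3.1 The Proposed Algorithm

The subroutine *Rates* assigns a positive number $r(u,u')$ to each arc of one graph. The squares of the rates leaving a node sum to one, which makes probing cheap. The rates are also large enough that the quantity
$$\beta=\max_{u'}\Big(\sum_{u:\,uu'\text{ an arc}}\frac{A(u,u')^2}{r(u,u')^2}\Big)^{1/2}$$
is $O(\|A\|)$, which keeps the variance small.

---
**Algorithm 1** *Rates*

**Input:** the matrix $A$ of a graph with $n$ nodes.
**Output:** the rates $r$ and the value $\beta$.

1. Let $J=\max\{1,\lceil\log_2n\rceil\}$. Compute $h_j=(A^\top A)^j\mathbf 1$ for $0\le j<J$.
2. Let $\phi(u)=\prod_{j<J}h_j(u)^{1/J}$.
3. For each arc, let $r(u,u')=\sqrt{A(u,u')\phi(u')/(A\phi)(u)}$. Compute $\beta$.

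---

Write $r(z,z')=r_1(u,u')\,r_2(v,v')$, and let $\pi(u,v)=p_1(u)^2p_2(v)^2/\Pi$. The subroutine *Grow* runs the branching process. Every particle has the same weight $\tau$.

---
**Algorithm 2** *Grow*

**Input:** a weight $\tau>0$ and a seeding rate $S>0$.
**Output:** an unbiased estimate of $K$.

1. Draw $\mathrm{Poi}(S)$ *seeds* independently from $\pi$. A seed at $z$ creates $\mathrm{Poi}\big(\mathbf p(z)/(\tau S\pi(z))\big)$ particles at $z$.
2. Process every particle, including those created in this step. A particle at $z$ sends $\mathrm{Poi}(r(z,z'))$ *probes* along each pair of arcs $z\to z'$. A probe evaluates $W(z,z')$ and creates $\mathrm{Poi}\big(cW(z,z')/r(z,z')\big)$ particles at $z'$.
3. Return $\tau\sum\mathbf q(z)$, summed over the positions $z$ of all particles.

---

All draws are independent. Step 2 does not enumerate the pairs of arcs. With $R_i(u)=\sum_{u'}r_i(u,u')$, a particle at $(u,v)$ draws $\mathrm{Poi}(R_1(u)R_2(v))$ probes in total. Each probe picks its two arcs independently, in proportion to their rates. With alias tables this takes constant time per probe.

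The right parameters depend on the unknown $K$, so the main algorithm searches for its scale. For a guess $g$, define
$$\tau_g=\frac{\varepsilon^2\gamma^{3/2}\sqrt g}{C(1+\vartheta)},\qquad S_g=\frac{C\,\Pi}{\varepsilon^2\gamma g},\qquad C=5000,\tag{3.1}$$
where $\vartheta$ is an upper bound on $c^2\beta_1\beta_2$.

---
**Algorithm 3** *Sprout-U*

**Input:** an instance of Problem 1.
**Output:** an estimate $\hat K$.

1. Run *Rates* on both graphs. Set $\vartheta=c^2\beta_1\beta_2$ and $g=\Pi/\gamma$.
2. Let $\hat K=\textit{Grow}(\tau_g,S_g)$.
3. If $\hat K\ge g$ or $g\le K_0$, return $\hat K$. Otherwise halve $g$ and go to step 2.

---

### 3.2 Proofs and Analysis

The first lemma is a fast approximate form of a factorization due to Mathias [18].

**Lemma 3.1** (Correctness of *Rates*). *On $G_i$, Algorithm 1 takes time $O(m_i\log(2n_i))$. Its output satisfies $\sum_{u'}r_i(u,u')^2\le1$ for every $u$, and $\beta_i^2\le\sqrt2\,\lambda_i^2$.*

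*Proof.* Drop the index $i$ and let $H=A^\top A$. Each $h_j$ costs two sparse matrix–vector products. If $u'$ is the head of an arc, then $H(u',u')>0$, so $\phi(u')>0$. Hence the rates are well defined and positive. The bound on their squares is immediate.

By Hölder's inequality and $h_0=\mathbf 1$,
$$(H\phi)(u)\le\prod_{j<J}(Hh_j)(u)^{1/J}=\phi(u)\,h_J(u)^{1/J}.$$
Since $h_J(u)\le\lambda^{2J}\sqrt n$, we get $H\phi\le\sqrt2\,\lambda^2\phi$. For every head $u'$ it follows that
$$\sum_u\frac{A(u,u')^2}{r(u,u')^2}=\sum_u\frac{A(u,u')\,(A\phi)(u)}{\phi(u')}=\frac{(H\phi)(u')}{\phi(u')}\le\sqrt2\,\lambda^2.\qquad\square$$

**Lemma 3.2** (Mean and variance of *Grow*). *Let $c\rho(W)<1$. For any positive rates and any $\vartheta\ge c^2\beta_1\beta_2$, the expected number of particles at $z$ is $x(z)/\tau$. The output has mean $K$ and variance at most*
$$\big(\tau(1+\vartheta)\|x\|+\Pi/S\big)\,\|y\|^2 .$$

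*Proof.* The seeds create $\mathbf p(z)/\tau$ particles at $z$ in expectation. A particle at $z$ has $cW(z,z')$ children at $z'$ in expectation. Summing over generations gives the first claim and the mean. In particular, the process is finite almost surely.

A sum of $\mathrm{Poi}(a)$ independent copies of $Z$ has mean $a\,\mathbb EZ$ and variance $a\,\mathbb EZ^2$. Apply this twice. If each of $\mathrm{Poi}(a)$ trials produces $\mathrm{Poi}(b/a)$ independent copies of $Z$, then the total has variance
$$b\,\mathbb EZ^2+\frac{b^2}{a}(\mathbb EZ)^2.\tag{3.2}$$

The *score* of a particle is the sum of $\mathbf q$ over the particle and its descendants. Let $V_k(z)$ be the variance of the score of a particle at $z$ when only $k$ generations of descendants are counted. The mean of this truncated score is at most $y(z)$. We have $V_0=0$, and (3.2) gives $V_{k+1}\le cWV_k+f$, where
$$f(z)=\sum_{z'}\Big(cW(z,z')+\frac{c^2W(z,z')^2}{r(z,z')}\Big)y(z')^2 .$$
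Therefore $V_k\le(I-cW)^{-1}f$, and $\mathbf p^\top V_k\le x^\top f$.

Now apply (3.2) to the seeds, and use $\mathbf p(z)^2\le\Pi\,\pi(z)$. The truncated output has variance at most
$$\tau\Big(x^\top f+\sum_z\mathbf p(z)y(z)^2\Big)+\frac{\Pi}{S}\|y\|^2 .$$
The first two moments converge monotonically as $k\to\infty$, so the same bound holds without truncation. Since $x=\mathbf p+cW^\top x$, the expression in parentheses equals
$$\sum_{z'}y(z')^2\Big(x(z')+\sum_zx(z)\frac{c^2W(z,z')^2}{r(z,z')}\Big).$$
Here $x(z')\le\|x\|$. By (2.1) and the Cauchy–Schwarz inequality over $(u,v)$, the inner sum is at most
$$c^2\sum_{u,v}x(u,v)\,\frac{A_1(u,u')}{r_1(u,u')}\,\frac{A_2(v,v')}{r_2(v,v')}\le c^2\beta_1\beta_2\|x\|\le\vartheta\|x\|.\qquad\square$$

**Lemma 3.3** (Cost of *Grow*). *Let $c\rho(W)<1$. With the rates of Algorithm 1, the expected time of Grow is $O(1+S+M\|x\|/\tau)$.*

*Proof.* Lemma 3.1 gives $R_i(u)\le\sqrt{d_u}$. Charge the creation of each particle to that particle. A particle at $(u,v)$ then has expected cost $O(1+\sqrt{d_ud_v})$, which is $O(\omega(u,v))$ for
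$$\omega(u,v)=\sqrt{(1+d_u)(1+d_v)}.$$
The total expected cost of the particles is $O(\omega^\top x/\tau)$, and $\|\omega\|=M$. $\square$

**Theorem 3.1** (Error bound and complexity of *Sprout-U*). *Let the graphs be undirected, with $p_i=q_i$ and $c\rho(W)\le1-\gamma$. With probability at least $3/4$, Sprout-U returns $\hat K$ with $|\hat K-K|\le\varepsilon\bar K$, within time*
$$O\Big(m\log m+(1+c^2\lambda_1\lambda_2)\frac{\sqrt{m_1m_2}}{\gamma^2\varepsilon^2}\Big).$$
*The number of kernel evaluations obeys the same bound with $m$ in place of $m\log m$. If $c\rho(W_{11})\le1$ and $c\rho(W_{22})\le1$, then $c^2\lambda_1\lambda_2\le1$.*

*Proof.* The last claim holds because $A_i$ is the principal submatrix of the symmetric matrix $W_{ii}$ on the pairs $(u,u)$.

We have $x=y$ and $K=x^\top(I-cW)x\ge\gamma\|x\|^2$. Combining this with $K\le\|\mathbf p\|\|x\|$ gives
$$\|x\|^2,\ \|y\|^2\le K/\gamma,\qquad \|\mathbf p\|^2\le K\le\|\mathbf p\|^2/\gamma\le\Pi/\gamma.\tag{3.3}$$
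The lower bound on $K$ is the first term of its series.

Substitute (3.1) and (3.3) into Lemmas 3.2 and 3.3. The run with guess $g$ has variance at most
$$\frac{\varepsilon^2}{C}\big(K^{3/2}g^{1/2}+Kg\big)\tag{3.4}$$
and expected time
$$O\Big(1+\frac{(1+\vartheta)M}{\gamma^2\varepsilon^2}\Big(\frac{K_0}{g}+\sqrt{\frac Kg}\Big)\Big).\tag{3.5}$$

The first guess is at least $\bar K$. Let $g^*$ be the first guess that is at most $\bar K/2$, so that $g^*>\bar K/4$. For the analysis, suppose that all runs down to $g^*$ are performed. There are three ways to fail.

- A run with $g>32\bar K$ stops the search. By Markov's inequality, this has probability at most $\sum_gK/g\le1/16$.
- A run with $g^*\le g\le32\bar K$ errs by more than $\varepsilon\bar K$. There are at most seven such runs, and for each of them (3.4) is at most $38\varepsilon^2\bar K^2/C$. By Chebyshev's inequality, the probability is at most $7\cdot38/C<1/16$.
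- The total time exceeds sixteen times its expectation. This has probability at most $1/16$.

Suppose that none of these occurs. Then the search stops at $g^*$ at the latest: either $\bar K=K_0\ge g^*$, or $\bar K=K$ and $\hat K\ge K/2\ge g^*$. So it stops at an accurate run.

There are $O(\log(2M/\gamma))$ guesses, and the terms of (3.5) that depend on $g$ sum geometrically. Lemma 3.1 gives $\vartheta\le\sqrt2c^2\lambda_1\lambda_2$. Finally, *Rates* uses only $O(m)$ evaluations. $\square$

Stopping the algorithm at the stated bound makes its running time worst-case. The median of $O(\log(1/\delta))$ repetitions fails with probability at most $\delta$.

We next relate the guarantee to the self-kernels.

**Lemma 3.4** (Comparison with the self-kernels). *Let the graphs be undirected, with $p_i=q_i$. Then $\rho(W)^2\le\rho(W_{11})\rho(W_{22})$. When the kernels involved converge, $\bar K\le\sqrt{K_{11}K_{22}}$. Moreover, $\bar K=K$ for a self-kernel, and also whenever $\kappa_V\equiv1$.*

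*Proof.* The weight of a pair of walks of length $k$ is a product of positive semidefinite kernels, so it is an inner product of feature vectors. Summing over walks shows that each term of the series, and the series itself, satisfies the Cauchy–Schwarz inequality. Thus $K^2\le K_{11}K_{22}$. With unit starting weights we also get
$$(s^\top W^ks)^2\le n_1^2n_2^2\,\rho(W_{11})^k\rho(W_{22})^k.$$
If $\rho(W)>0$, let $\xi$ be a nonnegative unit eigenvector for $\rho(W)$. It vanishes wherever $s$ does, so $s^\top\xi>0$. For even $k$ we have $s^\top W^ks\ge(s^\top\xi)^2\rho(W)^k$. Letting $k\to\infty$ proves the first claim.

Next, $K_{ii}\ge\sum_up_i(u)^4\ge\|p_i\|^4/n_i$. This gives $K_0\le\sqrt{K_{11}K_{22}}$, and it gives $\bar K=K$ for a self-kernel. If $\kappa_V\equiv1$, then $K\ge\|\mathbf p\|^2=\Pi\ge K_0$. $\square$

**Corollary 3.1** (Normalized kernel). *Let the graphs be undirected, with $p_i=q_i$ and $c\rho(W_{ii})\le1-\gamma$ for $i=1,2$. With probability at least $3/4$, the normalized kernel can be computed to within $\pm\varepsilon$ in time $O(m\log m+m/(\gamma\varepsilon)^2)$.*

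*Proof.* By Lemma 3.4, Theorem 3.1 applies to $K$, $K_{11}$ and $K_{22}$, and in each case the factor $1+c^2\lambda_i\lambda_j$ is at most $2$. Estimate each with accuracy $\eta=\varepsilon/4$ and failure probability $1/12$. By Lemma 3.4 again, the quotient errs by at most $(1+\eta)/(1-\eta)-1\le\varepsilon$. $\square$

For discrete labels, both the floor $K_0$ and the factor $c^2\lambda_1\lambda_2$ can be removed.

**Theorem 3.2** (Discrete labels). *Let the graphs be undirected, with $p_i=q_i$, explicit integer labels $\ell$ and edge weights $w\ge0$. Let $\kappa_V(u,v)=\mathbf 1[\ell(u)=\ell(v)]$ and $\kappa_E(e,f)=w_ew_f\mathbf 1[\ell(e)=\ell(f)]$. If $c\rho(W)\le1-\gamma$, then with probability at least $3/4$ the kernel $K$ can be computed to relative error $\varepsilon$ in time $O(m\log m+\sqrt{m_1m_2}/(\gamma\varepsilon)^2)$. The number of labels is unrestricted.*

*Proof.* Group the arcs leaving each node by the key (edge label, label of the head). Store each group with its total weight and an alias table, in a dictionary with constant lookup time [11]. This takes time $O(m\log m)$.

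A particle at $(u,v)$ finds the keys common to $u$ and $v$ in time $O(1+\min\{d_u,d_v\})=O(\omega(u,v))$. For a common key with group weights $a$ and $b$, it creates $\mathrm{Poi}(cab)$ children and places each by sampling one arc from each group. It thus has $\mathrm{Poi}(cW(z,z'))$ children at each $z'$, without any probes. In the same way, sampling a label and then two nodes creates $\mathrm{Poi}(\mathbf p(z)/\tau)$ initial particles at each $z$, without any seeds.

The second term of (3.2) now disappears. The variance is therefore at most $\tau\|x\|\|y\|^2$, and the expected time is $O(1+M\|x\|/\tau)$.

Compute $\|\mathbf p\|^2$ by summing over labels. If it is zero, then $K=0$. Otherwise run the search of Algorithm 3 with $\vartheta=0$ and with $\|\mathbf p\|^2$ in place of both $\Pi$ and $K_0$. By (3.3) we then have $\bar K=K$, and the proof of Theorem 3.1 applies. $\square$

## 4 *Sprout-D* for Directed Graphs

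For directed graphs, a margin on the spectral radius does not suffice (Proposition 6.1). We use the numerical radius $\nu(W)=\rho\big((W+W^\top)/2\big)$ instead. It satisfies $\rho(W)\le\nu(W)\le\|W\|$.

### 4.1 The Proposed Algorithm

If $p_i=q_i$, then *Sprout-D* is Algorithm 3. Otherwise it runs *Rates* and makes a single call to *Grow*, with
$$\tau=\frac{\varepsilon^2\gamma^3\sqrt\Pi}{20(1+\vartheta)},\qquad S=\frac{20}{\varepsilon^2\gamma^2}.$$

### 4.2 Proofs and Analysis

**Theorem 4.1** (Error bound and complexity of *Sprout-D*). *Let $c\nu(W)\le1-\gamma$.*

*(a) If $p_i=q_i$, the error and time bounds of Theorems 3.1 and 3.2 hold for directed graphs.*

*(b) For arbitrary $p_i,q_i\ge0$, with probability at least $3/4$ the single call has error at most $\varepsilon\|p_1\|\|p_2\|\|q_1\|\|q_2\|$, and the total time is $O\big(m\log m+(1+c^2\lambda_1\lambda_2)M/(\gamma^4\varepsilon^2)\big)$.*

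*If $c\nu(W_{ii})\le1$ for $i=1,2$, then $c^2\lambda_1\lambda_2\le4$.*

*Proof.* Every vector $a$ satisfies $a^\top(I-cW)a\ge\gamma\|a\|^2$. Hence $x^\top\mathbf p\ge\gamma\|x\|^2$ and $y^\top\mathbf q\ge\gamma\|y\|^2$. If $\mathbf p=\mathbf q$, both left sides equal $K$, and (3.3) follows. The error and time bounds of Section 3 use symmetry only through (3.3). This proves (a).

In general, $\|x\|\le\sqrt\Pi/\gamma$ and $\|y\|\le\|q_1\|\|q_2\|/\gamma$. By Lemma 3.2, the variance is at most one tenth of the square of the claimed error. Lemma 3.3 bounds the expected time. The inequalities of Chebyshev and Markov give (b).

Finally, $A_i$ is a nonnegative principal submatrix of $W_{ii}$, so $\lambda_i\le\|A_i+A_i^\top\|\le2\nu(W_{ii})$. $\square$

## 5 *Sprout-T* for Evolving Graphs

We now address Problem 2 for undirected graphs. The node sets and the weights $p_i=q_i$ are fixed. An *item* is a node, or a pair of nodes in one graph, so that each update concerns one item. Here $m$ is the initial total size, and $\tilde O$ hides powers of $\log(m/(\gamma\varepsilon))$.

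### 5.1 The Proposed Algorithm

*Sprout-T* stores the forest of seeds, probes and particles built by *Grow*, together with its output, and repairs it after each update.

**Online rates.** The initial arcs get their rates from Algorithm 1. A change of edge attribute is treated as a deletion and an insertion. A new arc gets a permanent rate by the following rule, applied in each graph separately. Every node has two loads $a_u$ and $b_u$, initially zero. For a new arc $e=uu'$, put $w_e=(cA_i(u,u'))^2/2$ and choose $t\in[w_e,1]$ to minimize
$$t\,(3/2)^{a_u}+(w_e/t)\,(3/2)^{b_{u'}}.\tag{5.1}$$
Set $r(e)=\sqrt t$. Then add $t$ to $a_u$ and $w_e/t$ to $b_{u'}$.

**Dials.** Each node owns an interval, its *dial*, of initial length $\max\{1,R_i(u)\}$. Its outgoing arcs occupy consecutive segments whose lengths are their rates. The segment of a deleted arc becomes vacant and is not reused. If a new arc does not fit, the length of the dial is doubled.

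The probes of a particle at $(u,v)$ are the points of a unit-rate Poisson process on the product of the two dials. A probe with a vacant coordinate is *idle*, and the others act as in *Grow*. When a dial is doubled, every particle at that node draws idle probes on the added area. Each node keeps its probes in a search tree ordered by coordinate, and it keeps a list of the seeds and active probes that target it.

**Repair.** An edge update *affects* the probes that have a coordinate in an old or new segment of that edge. A node update affects the seeds and active probes whose target pair contains that node. We discard everything below an affected seed or probe. We then regrow from the surviving affected ones with fresh randomness.

**Scale.** Let $L=\|\mathbf p\|^2+K_0$, and note that $\|\mathbf p\|^2=\Pi\,\mathbb E_\pi\kappa_V$. We maintain an estimate $\hat L$ by averaging $\kappa_V$ over a fixed sample of $O(\sqrt{n_1n_2}\log m)$ pairs drawn from $\pi$. The forest uses the parameters (3.1), with $\vartheta=2+2\Lambda$ and $\Lambda=\log_{3/2}(4m)$. Initially, and whenever $\hat L$ leaves $[g/2,2g]$, we *restart*: we set $g=\hat L$ and grow a new forest.

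The algorithm keeps $O(\log m)$ independent forests and reports the median of their outputs.

### 5.2 Proofs and Analysis

Rule (5.1) is the exponential potential method of Aspnes et al. [3].

**Lemma 5.1** (Correctness of the online rates). *Suppose that no item is updated twice and that $c\lambda_i\le1$ at all times. Then the squared rates of all arcs that have ever left a node sum to at most $1+\Lambda$, and $c^2\beta_1\beta_2\le2+2\Lambda$.*

*Proof.* Fix a graph and a time. All new arcs are still present, so their matrix has norm at most $1/c$. Apply Lemma 3.1 to that matrix, and let $t_e^*$ be the squared rates. Then $\sum t_e^*\le1$ over the arcs leaving any node, and $\sum w_e/t_e^*\le1$ over the arcs entering any node. In particular, $t_e^*\in[w_e,1]$.

Let $\Phi=\sum_u\big((3/2)^{a_u}+(3/2)^{b_u}\big)$. Since $(3/2)^t-1\le t/2$ on $[0,1]$, each new arc raises $\Phi$ by at most half of the minimum in (5.1). That minimum is at most the value of (5.1) at $t_e^*$ with the present loads, because loads only grow. Summing over the new arcs gives $\Phi-2n_i\le\Phi/2$. So $\Phi\le4n_i$, and all loads are at most $\Lambda$.

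Adding the contribution of the initial arcs gives the first claim, and also $c^2\beta_i^2\le\sqrt2+2\Lambda$. $\square$

**Lemma 5.2** (Correctness of the repair). *Condition on the update sequence and on the sample that defines $\hat L$. After each update, each forest has the law of a fresh run of Grow with the current graphs, dials and parameters.*

*Proof.* Under this conditioning, the dials and the restarts are deterministic. Doubling a dial extends each Poisson process independently to a vacant area, which preserves the claim.

For the update itself, expose the forest from the seeds downward, and stop at affected seeds and probes. No random choice exposed in this way depends on the state of the updated item. Here we use that a particle at an updated node is always the child of an affected seed or probe. So the exposed part has the same law for the old and the new graphs.

In a fresh run, given the exposed part, the subtrees below the stopping points are independent. The repair draws exactly these subtrees from their new laws. $\square$

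**Theorem 5.1** (Error bound and complexity of *Sprout-T*). *Fix $T$ updates to distinct items, unknown to the algorithm and independent of its random choices. Suppose that one of the following holds:*

1. *all are edge insertions, in any fixed order;*
2. *all are edge deletions, in any fixed order;*
3. *they are arbitrary, and they arrive in uniformly random order.*

*Suppose also that $c\rho(W)\le1-\gamma$ and $c\lambda_i\le1$ at all times. Then with probability at least $3/4$, every estimate satisfies $|\hat K-K|\le\varepsilon\bar K$, and the total time including preprocessing is*
$$\tilde O\big((m+T)/(\gamma^4\varepsilon^2)\big).$$

Both spectral hypotheses follow from $c\rho(W_{ii})\le1-\gamma$ for $i=1,2$. The proof also covers a self-kernel, where each update applies to both copies of the graph. So under that condition the normalized kernel can be tracked too.

*Proof.* A subscript $t$ refers to the state after $t$ updates. Distinctness gives $T=O(m^2)$.

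*Accuracy.* By Chernoff's bound, with probability at least $0.99$ we have $\hat L_t\in[0.9L_t,1.1L_t]$ for all $t$. We count errors and costs only on this event. After step $t$, the guess satisfies
$$0.45L_t\le g\le2.2L_t\le4.4\bar K_t .$$
By Lemmas 5.1 and 5.2 and by (3.4), each forest is accurate at step $t$ with probability at least $0.99$. So all the medians are accurate with probability at least $0.99$.

*What must be counted.* Let $\bar d_u$ be the number of initial and new arcs that leave $u$ over the whole sequence. This number does not depend on the order. Put $\bar\omega(u,v)=\sqrt{(1+\bar d_u)(1+\bar d_v)}$, so that $\|\bar\omega\|\le m+2T$.

By Lemma 5.1, the dial of $u$ never exceeds length $2\sqrt{(1+\Lambda)(1+\bar d_u)}$. Thus a particle at $z$ draws $\tilde O(\bar\omega(z))$ probes in expectation during its life, and it sees $O(\log m)$ doublings. Since the items are distinct, each seed, probe and sampled pair is affected by $O(1)$ updates. Apart from $\tilde O(m+T)$ overhead and logarithmic factors, the expected time is therefore at most the expected number of seeds plus the expected total $\bar\omega$-weight of all particles ever created.

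Fix a state, and let $\tau_{\min}=\tau_{0.45L}$. The expected weight of generation $k$ is at most $\bar\omega^\top(cW)^k\mathbf p/\tau_{\min}$. Since $\|\mathbf p\|\le\sqrt L$,
$$\sum_{k\ge0}(k+1)\frac{\bar\omega^\top(cW)^k\mathbf p}{\tau_{\min}}=\frac{\bar\omega^\top(I-cW)^{-2}\mathbf p}{\tau_{\min}}\le\frac{\|\bar\omega\|\,\|\mathbf p\|}{\gamma^2\tau_{\min}}\le B,\tag{5.2}$$
where $B=\tilde O((m+T)/(\gamma^4\varepsilon^2))$ does not depend on the state. In particular, a fresh forest has expected weight at most $B$. It has $O(B)$ seeds in expectation, because $g\ge K_0$.

*Cases 1 and 2.* Node attributes do not change, so there is no restart after the first. Under insertions no particle is destroyed, so all particles ever created belong to the last forest. Under deletions no particle is created after the start. In both cases (5.2) gives the bound.

*Case 3, repairs.* Condition on the *set* of the first $t$ updates. This fixes the state at time $t$, and the last update is uniform among those $t$. A repair creates only particles whose ancestral pair of walks uses the updated item. A pair of walks of length $k$ uses at most $4k+2$ items. The expected number of particles with ancestry $z_0,\dots,z_k$ is $\mathbf p(z_0)\prod_jcW(z_{j-1},z_j)/\tau$, whatever the rates are. By Lemma 5.2 and (5.2), the repair at step $t$ creates expected weight at most $4B/t$. The sum over $t$ is $O(B\log m)$.

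*Case 3, restarts.* Let $\Delta_t=|L_t-L_{t-1}|/\max\{L_t,L_{t-1}\}$. Each term of $\|\mathbf p\|^2$ involves at most two items. An increase of $L$ is at most the sum of the terms at time $t$ that involve the updated item. A decrease is at most the corresponding sum at time $t-1$. Condition on the set of the first $t$ updates for the former, and on the set of the first $t-1$ for the latter. This gives
$$\mathbb E\Delta_t\le\frac2t+\frac2{T-t+1}.$$
Between consecutive restarts, $L$ changes by a factor of more than $2\cdot0.9/1.1>1.6$. Over that interval $\prod(1-\Delta_t)<5/8$, and so $\sum\Delta_t>3/8$. The expected number of restarts is thus $O(\log m)$, and each contributes $O(B)$.

Markov's inequality, with failure probability $0.1$, completes the proof. $\square$

## 6 Lower Bounds

In this section an algorithm knows the structure of the graphs and has unlimited computing power. It pays only for evaluations of the attribute kernels. All instances use hidden labels, so an evaluation tests whether two labels are equal.

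### 6.1 Estimation

**Theorem 6.1** (Optimality of *Sprout-U*). *Let $\gamma\le1/2$, $\varepsilon\le1/200$ and $h\ge1600$. Let $G$ be an unweighted star with $2h$ leaves, hidden node labels, and unit starting and ending weights. There is a decay factor $c$ with the following property. Suppose that an algorithm computes the self-kernel of $G$ to relative error $\varepsilon$ with probability $3/4$ whenever $c\rho(W)\le1-\gamma$. Then in the worst case it makes*
$$\Omega\big(\min\{h/(\gamma\varepsilon)^2,\ h^2\}\big)$$
*evaluations.*

Here $m=\Theta(h)$, and $O(m^2)$ evaluations always determine $K$. Together with Theorem 3.1 and Lemma 3.4, this determines the number of evaluations up to a constant factor.

*Proof.* Let $\delta=\max\{200\varepsilon\gamma,\,20/\sqrt h\}$, so that $\delta\le1/2$. Split the leaves into two halves, and draw a uniformly random perfect matching between them. Toss an independent coin for each matched pair, and on heads give its two leaves the same label. All other labels are distinct. The probability of heads is $1/2$ in the *low* case and $1/2+\delta$ in the *high* case.

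*The kernel separates the two cases.* Suppose that there are $t$ heads. On the pairs with equal labels, the product graph is a star with $D=2h+2t$ leaves. So $\rho(W)=\sqrt D$ and
$$K=K(D)=\frac{1+D+2cD}{1-c^2D}.$$
Put $D_0=3h+\delta h/2$, $D_1=D_0+\delta h$ and $D_2=D_1+\delta h$. Choose $c=(1-\gamma)/\sqrt{D_2}$.

By Chebyshev's inequality, $|t-\mathbb Et|\le\delta h/4$ with probability at least $0.99$. In that event $D\le D_0$ in the low case and $D_1\le D\le D_2$ in the high case, and the margin holds in both.

Let $\alpha=c^2\delta h$, so that $\alpha\ge\delta/17\ge11\varepsilon\gamma$. Since $1-c^2D_1\le2\gamma+\alpha$,
$$\frac{K(D_1)}{K(D_0)}\ge1+\frac{\alpha}{2\gamma+\alpha}\ge1+5\varepsilon>\frac{1+\varepsilon}{1-\varepsilon}.$$
As $K(D)$ is increasing, the algorithm yields a test whose acceptance probabilities in the two cases differ by at least $2\cdot0.99\cdot0.75-1>0.48$.

*Few evaluations reveal few coins.* Strengthen the oracle: it says whether the queried pair is matched, and if so it reveals the coin. Call a matched query a *hit*, and assume that no query is repeated. We may read the coins, in order of discovery, from a tape that is independent of the matching.

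Let $j=\lfloor1/(200\delta^2)\rfloor+1$, so that $j\le h/2$. Suppose that the algorithm makes $Q\le jh/100$ queries. Fix the tape and the algorithm's random choices. The run up to the $j$-th hit is determined by the positions of the hits, and it names $j$ pairs of the matching. So the probability of $j$ hits is at most
$$\binom Qj\frac{(h-j)!}{h!}\le\Big(\frac{2eQ}{jh}\Big)^j<0.06 .$$

Abort the test at the $j$-th hit. It then sees at most $j-1$ coins. The relative entropy of a high coin with respect to a low coin is at most $4\delta^2$. By Pinsker's inequality, the aborted test has advantage at most $\sqrt{2\delta^2(j-1)}\le0.1$. The original test therefore has advantage at most $0.22$, which is a contradiction. Hence $Q>jh/100\ge h/(20000\delta^2)$. $\square$

The next statement explains the remaining conditions in Sections 3 and 4.

**Proposition 6.1.** *In each of the following settings, relative error $1/10$ requires $\Omega(m^2)$ evaluations, even though $p_i=q_i$ and $c\rho(W)\le1/2$:*

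*(a) edgeless graphs with node attributes, where $K<K_0$ is allowed;*

*(b) undirected graphs with $\kappa_V\equiv1$, where $c^2\lambda_1\lambda_2$ is unrestricted;*

*(c) directed acyclic graphs with $\kappa_V\equiv1$.*

*Proof.* Give each graph $h$ distinctly labelled objects, and let the two graphs have either no label or one label in common. Deciding which is a search among $h^2$ pairs, and it takes $\Omega(h^2)$ queries.

For (a), the objects are the nodes, with unit weights. Then $K$ is $0$ or $1$.

For (b), they are the edges of a star, $p_i$ is the indicator of the center, and $c=1/2$. Then $K$ is $1$ or $4/3$.

For (c), they are the arcs of an outward star, with unit weights and $c=(h+1)^2$. Then $K$ is $(h+1)^2$ or $2(h+1)^2$. $\square$

### 6.2 Tracking

Some restriction on the updates in Theorem 5.1 is unavoidable.

**Theorem 6.2** (Unrestricted updates). *There are undirected graphs of arbitrarily large size $m$, with hidden edge labels, and a fixed sequence of $O(m)$ edge insertions and deletions, with the following properties. The kernel and both self-kernels have margin $1/2$ at all times. Any algorithm that, with probability $3/4$, keeps relative error $1/500$ throughout the sequence makes $\Omega(m^{3/2})$ evaluations in the worst case, preprocessing included.*

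*Proof.* Each graph consists of an isolated root and $h$ disjoint stars with $h$ leaves each, so $m=\Theta(h^2)$. Let $p_i=q_i$ be the indicator of the root. Let $\kappa_V\equiv1$, $\kappa_E(e,f)=w_ew_f\mathbf 1[\ell(e)=\ell(f)]$ and $c=1/4$. Star edges have weight $w=h^{-1/4}$ and labels in $\mathbb Z_h^2$. Edge $l$ of star $j$ in $G_2$ has label $(j,l)$. Edge $l$ of star $i$ in $G_1$ has label $\sigma_i+(0,l)$, where the $\sigma_i$ are independent and uniform.

For every pair $(i,j)$, the sequence joins the root of $G_1$ to center $i$ and the root of $G_2$ to center $j$. It then deletes both edges. These edges have weight $1$ and share a special label.

In each of the three product matrices, the star edges contribute disjoint stars of norm at most $1$, and the root edges contribute a matching of norm at most $1$. So the margin is at least $1/2$.

While both root edges are present, $K=15/14$ if the first coordinate of $\sigma_i$ is $j$, and $K=16/15$ otherwise. Relative error $1/500$ separates these values. So with probability $3/4$, an algorithm that makes $Q$ evaluations learns the first coordinate of every $\sigma_i$. With $h^2$ further queries it then finds, for every $i$, an equal pair of labels between star $i$ and $G_2$.

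Every informative query tests an equation $\sigma_i-\sigma_{i'}=d$, where one extra index, with $\sigma=0$, stands for $G_2$. Skip the queries whose two indices are already connected by equations known to hold, since their answers are determined. A successful run then has exactly $h$ positive answers, and these determine all the $\sigma_i$. For fixed random choices, the positions of these answers determine the run. Hence
$$\frac34\le\binom{Q+h^2}{h}h^{-2h}\le\Big(\frac{e(Q+h^2)}{h^3}\Big)^h,$$
which gives $Q=\Omega(h^3)$. $\square$

## 7 Related Work

We discuss (a) graph kernels, (b) randomized linear algebra and (c) dynamic graphs.

**Graph Kernels.** Random walk kernels are due to Gärtner, Flach and Wrobel [10] and to Kashima, Tsuda and Inokuchi [14]; see [15] for a survey. Vishwanathan et al. [21] unified them, and gave a cubic method for unlabelled graphs and iterative methods for labelled ones. Their iterations maintain one number for each pair of nodes, so they are quadratic even on sparse graphs. Kang, Tong and Sun [13] use low-rank approximation, with an error that depends on the discarded spectrum.

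The closest work is that of Choromanski, Reid, Sehanobish and Dubey [7]. They give unbiased linear-time estimators, with concentration bounds, for sparse graphs with or without discrete labels. Iamaletdinov, Sabitov and Sorokin [12] give a Monte Carlo estimator that samples walk lengths and label sequences. We know of no guarantee for either method that covers black-box attribute kernels, or that gives relative error throughout the range $c\rho(W)\le1-\gamma$. Hash graph kernels [19] and tensor sketches [1] apply when the attribute kernel comes with a suitable hash family or feature map. They produce explicit embeddings, which *Sprout* does not, but they do not work from kernel evaluations alone.

**Randomized Linear Algebra.** Solving linear systems by random walks goes back to von Neumann and Ulam [9], and the splitting of particles is a classical Monte Carlo device. Later work includes the sampling of nonnegative matrix products [8], randomly sparsified iteration [17] and sublinear-time solvers [2]. Backurs, Indyk, Musco and Wagner [4] estimate the sum of a nonnegative $n\times n$ kernel matrix from about $n$ entries. That sum is the term of length zero in a self-kernel, and our bound extends this square-root saving to walks of every length.

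Mathias [18] showed that a nonnegative matrix is an entrywise product of two matrices whose largest row norm and largest column norm multiply to its spectral norm. We apply this factorization to the self-similarity matrix of each graph, and use it to choose the probing rates in a product graph that cannot be read.

**Dynamic Graphs.** *Cheetah* [16] tracks the kernel by updating a truncated eigendecomposition or singular value decomposition, and it keeps attributes fixed. Bahmani, Chowdhury and Goel [5] maintain PageRank by repairing stored random walks. Our harmonic-sum analysis of random order follows theirs, and our online rates adapt the load balancing method of [3].

## 8 Conclusion

We have shown that, given a convergence margin and nonnegative attribute kernels, approximating the random walk kernel of undirected attributed graphs does not require quadratic time. The main results are:

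1. **Algorithms.** A branching process with square-root probing rates approximates the normalized kernel in time $O(m\log m+m/(\gamma\varepsilon)^2)$, when the self-kernels have margin $\gamma$ and the starting and ending weights agree.
2. **Tracking.** For fixed $\gamma$ and $\varepsilon$, the same process can be maintained in near-linear total time under oblivious insertions, under oblivious deletions, and under randomly ordered changes to distinct items.
3. **Lower bounds.** In the black-box model, the number of evaluations for a self-kernel is optimal up to a constant factor in the range of Theorem 6.1, and unrestricted tracking has polynomial cost per update.

Three questions remain open. Our algorithms take the margin as a promise, and we do not know whether $\rho(W_{ii})$ can be estimated in near-linear time from a black box. We also do not know whether the normalized kernel for a fixed walk length can be approximated in that time with no spectral hypothesis. Finally, for fixed $\gamma$ and $\varepsilon$, the number of evaluations per unrestricted update lies between $\Omega(\sqrt m)$ and the $\tilde O(m)$ cost of running *Sprout-U* again.
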